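# Non-expansive Nash Functions in Friend-or-Foe Games: One Against a Single Foe, a Continuum Against Two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which equilibrium selections give the Nash-Q update a unique fixed point in every Markov game between a team of friends and a team of foes. Against at most one foe, the backup of friend-or-foe Q-learning is the only such selection. With two or more players on each side, that backup need not be an equilibrium payoff, yet a continuum of selections work. Those that ignore duplicated actions are classified completely in terms of maps out of spheres.

## 1. Introduction

A learner that backs up equilibrium payoffs must decide which equilibrium to use. The Nash-Q algorithm of Hu and Wellman (1998) leaves this decision to a subroutine, the *Nash function*. By a theorem of Littman and Szepesvári (1996), learning converges if the subroutine is a non-expansion. Littman (2001) noted that max and minimax have this property while an arbitrary Nash function does not, and built friend-or-foe Q-learning (FFQ) from those two operators. The question addressed here is whether anything else could have been used: *what are all the non-expansive Nash functions?*

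Zinkevich et al. (2005) showed that Q values do not determine stationary equilibria in general-sum games, so the natural setting is the one in which all players are friends or foes. For independently randomizing friends facing one foe, von Stengel and Koller (1997) proved that the maxmin value is an equilibrium payoff. For two larger teams, the known results are mostly negative. Maxmin and minmax differ (Schulman & Vazirani, 2019), standard gradient methods fail to converge (Kalogiannis et al., 2023), and finding an equilibrium is PPAD-complete (Anagnostides et al., 2026). A recent convergence theorem for Nash-Q takes continuity of the selected payoff as a hypothesis (Adalat et al., 2026).

This paper proves three results.

- Non-expansion is necessary as well as sufficient for the update to have a unique fixed point in every two-team Markov game (Theorem 2).
- Against at most one foe, FFQ's backup is the only non-expansive Nash function (Theorem 3).
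- Non-expansive Nash functions exist for teams of all sizes. With at least two players per team, those that ignore duplicated actions correspond one-to-one with certain families of maps out of spheres (Theorem 4). Each makes Nash-Q converge to exact equilibrium values.

The construction adapts the minimax selection of critical values developed in symplectic topology by Sikorav, Chaperon (1991) and Viterbo (1992). Wei (2011), using an example of Laudenbach, showed that this selection depends on the coefficients used for homology. Mertens (1989) used a different homological condition to refine Nash equilibria. The main work below is the converse: every admissible selection arises from the topological construction, and four-player games tell all of them apart.

### 1.1 Definitions

A *two-team game* has $k$ friends, $l$ foes, a finite action set for each player, and a table $Q$ indexed by joint actions. Each friend receives $Q$ and each foe receives $-Q$. All players randomize independently. Write $x\in X$ for the friends' mixed actions and $y\in Y$ for the foes'. Thus $X$ and $Y$ are products of simplices, and $Q(x,y)$ is the expected payoff.

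For given action sets, a *Nash function* $v$ assigns to every table $Q$ the friends' payoff in one of its Nash equilibria. It is a *non-expansion* if $|v(Q)-v(Q')|\le\|Q-Q'\|_\infty$ for all $Q,Q'$.

The proofs use more general payoffs. A *landscape* is a continuous function $f$ on $Z=X\times Y$, where $X$ and $Y$ are any convex polytopes. Each polytope is taken to be full-dimensional, with $0$ in its interior. If $f$ is $C^1$, a point $z=(x,y)$ is *stationary* when

$$\langle\nabla_x f(z),x'-x\rangle\le 0\le\langle\nabla_y f(z),y'-y\rangle\quad\text{for all }(x',y')\in Z, \tag{1}$$

and $f(z)$ is then a *stationary value*. The stationary points of a game are its Nash equilibria. Stationary values are unchanged when $f$ is composed with affine surjections $X'\to X$ and $Y'\to Y$. Under $C^1$ convergence of landscapes, a limit of stationary values is a stationary value.

A set or function is *semialgebraic* if it is described by finitely many polynomial inequalities. The standard facts used about such sets are in Bochnak et al. (1998), and those about homotopy are in Hatcher (2002).

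### 1.2 Markov Games

A two-team Markov game has finitely many states, rewards $R$ to the friends and $-R$ to the foes, and transition probabilities $T$. Fix a discount factor $0<\gamma<1$. After observing $\langle s,a,s',r\rangle$, Nash-Q sets

$$Q[s,a]:=(1-\alpha_t)Q[s,a]+\alpha_t\bigl(r+\gamma\,v(Q[s',\cdot])\bigr).$$

Its fixed-point equation is

$$Q(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\,v(Q(s',\cdot)). \tag{2}$$

Given a solution, choose at each state an equilibrium of $Q(s,\cdot)$ with payoff $v(Q(s,\cdot))$. Equation 2 says that $Q$ is the Q function of the resulting policies. They therefore form a stationary Nash equilibrium of the Markov game (Filar & Vrieze, 1997).

If $v$ is a non-expansion, the right side of Equation 2 is a contraction. Nash-Q then converges to the unique solution with probability one, provided the learning rates used at each pair $(s,a)$ have infinite sum and finite sum of squares (Littman & Szepesvári, 1996).

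## 2. Non-expansion Is Necessary

The basic tool is an envelope principle for stationary values.

**Lemma 1**

*(a) A semialgebraic $C^1$ landscape has finitely many critical values on each open face of $Z$, and hence finitely many stationary values.*

*(b) Let $f_\theta(z)$ be polynomial in $(\theta,z)$, and let $\varphi(\theta)$ be a stationary value of $f_\theta$ that depends continuously on $\theta\in[0,1]$. For all but finitely many $\theta$, $\varphi'(\theta)=\partial_\theta f_\theta(z)$ for some stationary point $z$ of $f_\theta$.*

*(c) If, in (b), $f_\theta(x,y)=f(x^*+\theta(x-x^*),y)$ with $x^*\in X$, then $\varphi$ is nondecreasing.*

**Proof:** (a) The critical set on an open face is semialgebraic. It is therefore a finite union of connected smooth manifolds, on each of which $f$ is constant. A stationary point is critical on the open face that contains it.

(b) The pairs $(\theta,c)$ with $c$ a stationary value of $f_\theta$ form a semialgebraic set with finite fibers. Apply cell decomposition and semialgebraic choice. After deleting finitely many $\theta$, this set consists, over each remaining interval, of finitely many disjoint graphs $\theta\mapsto f_\theta(z(\theta))$. Here $z(\theta)$ is a $C^1$ curve of stationary points within one open face. By continuity, $\varphi$ follows one graph on each interval. The gradient is orthogonal to the face, so the term of the chain rule containing $z'(\theta)$ vanishes.

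(c) For $\theta>0$, $\partial_\theta f_\theta=\theta^{-1}\langle\nabla_x f_\theta,x-x^*\rangle$. This is nonnegative at stationary points by Equation 1. ■

Part (a) is often combined with the fact that a continuous function from an interval to a finite set is constant. This argument is called *rigidity* below.

**Theorem 2** *For a Nash function $v$ on fixed action sets, the following are equivalent:*

1. *Equation 2 has exactly one solution in every two-team Markov game with these action sets.*
2. *$v$ is continuous.*
3. *$v$ is a non-expansion.*

*Such a function is also monotone and commutes with adding constants.*

**Proof:** Assume the first statement. Fix a table $Q$ and a joint action $a$, and let $\varphi(\tau)$ be the value of $v$ after $\tau$ is added to entry $a$.

Consider a Markov game with one live state and one absorbing state with zero rewards. In the live state, $a$ pays $Q(a)+r$ and stays with probability $p$. Every other joint action $a'$ pays $Q(a')$ and leaves. In any solution of Equation 2, the absorbing state has a constant table $c=\gamma c$, so its value is zero. Solutions therefore correspond to numbers $\tau$ with $\tau=r+\gamma p\,\varphi(\tau)$.

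It follows that $\tau\mapsto\tau-\gamma p\,\varphi(\tau)$ is a bijection of $\mathbb R$ for every $p\in[0,1]$. For $\tau<\tau'$, the quantity

$$(\tau'-\tau)-\gamma p\,(\varphi(\tau')-\varphi(\tau))$$

is positive at $p=0$ and never zero, so it is positive at $p=1$. Hence $\tau-\gamma\varphi(\tau)$ is an increasing bijection, and $\varphi$ is continuous. By Lemma 1(b), its derivative is the probability of $a$ in some equilibrium. So $v$ is 1-Lipschitz in each entry, and therefore continuous.

If $v$ is continuous, Lemma 1(b) applied to $Q+\theta D$ gives

$$\min D\le v(Q+D)-v(Q)\le\max D.$$

This proves the third statement and the final sentence. The third statement implies the first by contraction. ■

## 3. A Single Foe

When the friends randomize independently, FFQ backs up $\max_x\min_y Q(x,y)$. Against one foe, there is no alternative.

**Theorem 3** *Every non-expansive Nash function satisfies*

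$$\max_x\min_y Q(x,y)\le v(Q)\le\min_y\max_x Q(x,y). \tag{3}$$

*If $l\le1$, then for any action sets FFQ's backup is the only non-expansive Nash function.*

**Proof:** Fix $x^*\in X$ and let $Q_\theta(x,y)=Q(x^*+\theta(x-x^*),y)$. This is a game on the same action sets: each friend's choice is overridden by its part of $x^*$ with probability $1-\theta$. Lemma 1(c) gives

$$v(Q)\ge v(Q_0)\ge\min_y Q(x^*,y).$$

This proves the lower bound. The upper bound follows by exchanging the teams.

If $l\le1$, every equilibrium $(x,y)$ has payoff $\min_{y'}Q(x,y')$, which is at most the maxmin value. Thus $v$ equals that value. Conversely, maxmin is a non-expansion, and for $l\le1$ it is an equilibrium payoff (von Stengel & Koller, 1997). ■

By symmetry, minmax is the only choice when $k\le1$.

## 4. Two or More on Each Side

Fix $k,l\ge2$. A *rule* gives a non-expansive Nash function for every choice of finite action sets, in such a way that renaming or duplicating actions does not change the value.

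A *sphere map* is a continuous map $b:\mathbb S^j\to C$, with $j\ge1$ and $C$ a compact polyhedron. Write $\Sigma$ for suspension. A sphere map $b'$ is an *image* of $b$ if

$$\Sigma^{r'}b'\ \text{ is homotopic to }\ \phi\circ\Sigma^r b$$

for some map $\phi$ and some $r,r'\ge0$ that make the two spheres equal in dimension. This relation is transitive. Two maps are *equivalent* if each is an image of the other. The orientation of the sphere does not matter, because after one suspension a reflection can be absorbed into $\phi$.

An *ideal* is a family of sphere maps that is closed under taking images and is neither empty nor everything. Every ideal contains the constant maps and excludes the identity maps.

For a closed semialgebraic set $S\subseteq X\times Y$, define

$$S^+=S\cup(\partial X\times Y),\qquad \iota_S:\partial X\to S^+,\quad \iota_S(x)=(x,0).$$

Since $S^+$ can be triangulated, $\iota_S$ is a sphere map when $\dim X\ge2$.

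*Padding* means giving one team an extra variable on which nothing depends. Padding for the foes changes $S^+$ by a homotopy equivalence. Padding for the friends by an interval $I$ replaces $S^+$ with $(S^+\times I)\cup(Z\times\partial I)$. Collapsing the two contractible ends shows that this suspends $\iota_S$. Every polytope is homeomorphic to a cube, so padding always preserves the equivalence class of $\iota_S$. When $\dim X<2$, define that class by padding first.

**Theorem 4** *For all $k,l\ge2$, the formula*

$$v_{\mathcal I}(Q)=\inf\{t:\ \iota_{\{Q\le t\}}\in\mathcal I\} \tag{4}$$

*defines a bijection from ideals to rules.*

Here $\{Q\le t\}$ is the set of mixed profiles that hold the friends to at most $t$. As $t$ rises, this set gradually fills in the sphere $\partial X$. An ideal is a convention for when the sphere counts as filled. The theorem says that choosing such a convention is the only freedom a rule has.

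The proof has three parts. Rules extend uniquely to landscapes, every ideal defines a rule, and no rule can distinguish sets with equivalent sphere maps.

### 4.1 From Games to Landscapes

An *extended rule* assigns a number $v(f)$ to every landscape, subject to three conditions.

**E1:** On each domain, $v$ is monotone and commutes with adding constants. In particular, it is a non-expansion.

**E2:** If $f$ is $C^1$, then $v(f)$ is a stationary value of $f$.

**E3:** Composing $f$ with affine surjections $X'\to X$ and $Y'\to Y$ does not change $v(f)$.

It suffices to define $v$ and check these conditions on polynomials. The general case follows by uniform and $C^1$ approximation.

**Proposition 5** *Every extended rule restricts to a rule, and every rule has exactly one extension.*

**Proof:** The first claim holds because duplicating actions induces affine surjections of simplices. Now let $v$ be a rule.

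*Compact action sets.* Let $G$ be a continuous payoff for $k+l$ players whose pure actions range over polytopes. Define $v(G)$ as the limit of its values on finite $\delta$-nets as $\delta\to0$. To see that the limit exists, take two $\delta$-nets for each player. The pairs of points, one from each net, at distance at most $\delta$ project onto both nets. After duplication, the two games thus have the same actions and uniformly close payoffs.

The limit is monotone, commutes with constants, and is unchanged by continuous surjections of action sets. Taking weak limits of equilibria shows that it is the payoff of a mixed equilibrium of $G$.

Call $G$ *concave* if it is polynomial, concave in each friend's action, and convex in each foe's action. If these properties are strict, best responses are unique, so all equilibria are pure and $v(G)$ is a stationary value of $G$. A vanishing quadratic perturbation gives the same conclusion for every concave $G$.

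*Existence.* The next step uses a copying gadget of the kind found in hardness reductions (Babichenko & Rubinstein, 2021; Anagnostides et al., 2026). Let $f$ be a polynomial landscape. A *presentation* $\pi$ consists of a polytope $P_i$ for each player, an affine surjection from the product of the friends' polytopes onto $X$, and one from the product of the foes' polytopes onto $Y$. For example, one friend may hold $X$, one foe $Y$, and everyone else a point.

Order each team cyclically. Player $i$ chooses $z_i\in P_i$ and also a copy $z'_j\in P_j$ for the next teammate $j\ne i$. For positive semidefinite quadratic forms $q_i$, let

$$G=f(\pi(z))-\sum_{i\text{ friend}}q_i(z_i-z_i')+\sum_{i\text{ foe}}q_i(z_i-z_i'). \tag{5}$$

At a stationary point, the conditions on the copies make every penalty vanish together with its gradient. So the stationary values of $G$ are among those of $f$.

The choices of $(q_i)$ that make $G$ concave form a convex set. It contains all large multiples of the squared norm, and these make $G$ strictly concave. By rigidity, $v(G)$ is constant on this set. Call the constant $v_\pi(f)$.

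Given two presentations $\pi_0$ and $\pi_1$, give each player the product of its two polytopes and use the presentation $(1-\theta)\pi_0+\theta\pi_1$. One large penalty works for all $\theta\in[0,1]$, so the value does not depend on $\theta$. At either endpoint the penalties can be chosen to ignore the unused factor, which then only duplicates actions. Hence $v_{\pi_0}(f)=v_{\pi_1}(f)$.

Define $v(f)$ to be this common value. Conditions E2 and E3 follow from the construction. Condition E1 follows by using the same penalties for the two polynomials being compared.

For a finite game $Q$, take $P_i$ to be player $i$'s simplex and $q_i=0$. A net containing the vertices then adds some mixtures as new pure actions. Slide each added mixture to a vertex. The equilibrium payoffs remain those of $Q$ throughout, and the final game only duplicates actions. By rigidity, the extension agrees with the original rule.

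*Uniqueness.* Let $w$ be any extended rule, let $f$ be polynomial, and let $G$ be a strictly concave game as in Equation 5. Scaling the penalties to zero and using rigidity and E3 gives $w(G)=w(f)$.

Let $G_N$ be the finite game on $1/N$-nets containing the vertices. For a mixed profile $\mu$ of $G_N$, let $\bar\mu$ be its profile of means, and put

$$F_{\theta,N}(\mu)=\theta\,G_N(\mu)+(1-\theta)\,G(\bar\mu).$$

At a stationary point, each $\mu_i$ is supported on net points that optimize

$$a_i\mapsto\theta\,G(a_i,\mu_{-i})+(1-\theta)\langle\nabla_iG(\bar\mu),a_i\rangle.$$

Take any sequence of such points with $N\to\infty$, and pass to a subsequence along which $\theta$ converges and $\mu$ converges weakly. In the limit, the same optimality holds over the full polytopes. If the limiting $\theta$ is positive, strict concavity makes each $\mu_i$ a point mass, and $\bar\mu$ is stationary for $G$. If it is zero, the optimality condition says directly that $\bar\mu$ is stationary. In both cases the limiting payoff is $G(\bar\mu)$.

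Thus the stationary values of $F_{\theta,N}$ approach the finite set of stationary values of $G$, uniformly in $\theta$. Since $w(F_{\theta,N})$ is continuous in $\theta$, the difference $w(F_{1,N})-w(F_{0,N})$ tends to zero. By E3, $w(F_{0,N})=w(G)$. Therefore

$$w(f)=\lim_{N\to\infty}w(G_N), \tag{6}$$

where the finite games $G_N$ do not depend on $w$. ■

### 4.2 From Ideals to Rules

**Proposition 6** *For every ideal $\mathcal I$, Equation 4, applied to semialgebraic landscapes and extended by continuity, defines an extended rule.*

**Proof:** Write $S_t=\{f\le t\}$. For $t<\min f$, the map $\iota_{S_t}$ is equivalent to an identity. For $t\ge\max f$, it is homotopic to a constant. So the infimum is finite. If $S\subseteq S'$, then $\iota_{S'}$ is an image of $\iota_S$, which gives E1.

For E2, let $f$ be polynomial and suppose that $c=v_{\mathcal I}(f)$ is not a stationary value. With $\operatorname{proj}$ denoting nearest-point projection, put

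$$\hat x=\operatorname{proj}_X(x+\nabla_xf),\qquad \hat y=\operatorname{proj}_Y(y-\nabla_yf),\qquad u=(x-\hat x,\ \hat y-y).$$

The continuous field $u$ vanishes exactly at stationary points, and the projection inequality gives $\langle\nabla f,u\rangle\le-|u|^2$. Choose $\kappa>0$ so that $|u|^2\ge\kappa$ wherever $|f-c|\le\kappa$. For $0\le h\le1$, define

$$\Phi_h(x,y)=\bigl(\operatorname{proj}_X(x+h(x-\hat x)),\ y+h(\hat y-y)\bigr).$$

If $x\in\partial X$, convexity implies that $x+h(x-\hat x)$ is not interior to $X$. Hence $\Phi_h$ maps $\partial X\times Y$ to itself, and is homotopic to the identity there.

For any $z$, either $\Phi_h(z)\in\partial X\times Y$ or $\Phi_h(z)=z+hu(z)$. In the second case,

$$f(\Phi_h(z))\le f(z)-h|u(z)|^2+o(h),$$

uniformly in $z$. For small $h$ and $\delta=h\kappa/4$, it follows that $\Phi_h$ maps $S_{c+\delta}^+$ into $S_{c-\delta}^+$. Then $\iota_{S_{c-\delta}}$ is an image of $\iota_{S_{c+\delta}}\in\mathcal I$, contradicting the definition of $c$.

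Finally, $v_{\mathcal I}$ is unchanged by padding and by affine changes of coordinates. For a pair of affine surjections $\pi:Z'\to Z$, the landscapes $f((1-\theta)z+\theta\pi(z'))$ all have the same stationary values. Rigidity gives E3. ■

### 4.3 From Rules to Ideals

Fix an extended rule $v$. It commutes with every continuous nondecreasing function $\psi$:

$$v(\psi\circ f)=\psi(v(f)). \tag{7}$$

To check this, first let $f$ be polynomial and let $\psi$ be $C^1$ with $\psi'>0$. Put $\psi_\theta=(1-\theta)\,\mathrm{id}+\theta\psi$. Then $\psi_\theta^{-1}(v(\psi_\theta\circ f))$ is a stationary value of $f$ that varies continuously, so it is constant. Approximation gives the general case.

Call a closed set $S$ *winning* (for the foes) if $v(g)\le0$ for every landscape $g$ that is nonpositive on $S$. Then

$$v(f)\le t\iff\{f\le t\}\text{ is winning}. \tag{8}$$

For the backward implication, take $g=f-t$. For the forward one, let $g\le0$ on $\{f\le t\}$ and let $\varepsilon>0$. By compactness, $g\le\varepsilon+M\max(f-t,0)$ for some $M$, and the right side has value $\varepsilon$ by Equation 7. Equation 8 and E3 also show that padding does not affect whether a set is winning.

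The next proposition is the heart of the classification.

**Proposition 7** *Let $S\subseteq X\times Y$ and $S'\subseteq X'\times Y'$ be closed and semialgebraic. If $S$ is winning and $\iota_{S'}$ is an image of $\iota_S$, then $S'$ is winning.*

**Proof:** On the friends' side, pad $S$ by $X'$, pad $S'$ by $X$, and pad both by a cube of high dimension. This reduces the claim to the case in which $X=X'\subset\mathbb R^m$ and there is a map $\phi:S^+\to S'^+$ with $\phi\circ\iota_S$ homotopic to $\iota_{S'}$. By the homotopy extension property, assume that $\phi(x,y)=(x,0)$ on $\partial X\times Y$.

Extend $\phi$ to a map $X\times Y\to X\times Y'$ by Tietze's theorem, and set $\phi(x,y)=(x,0)$ for $x\notin X$. Write the result as $(\xi,\eta)$, and let

$$\hat S=S\cup\bigl((\mathbb R^m\setminus\operatorname{int}X)\times Y\bigr).$$

If $z\in\hat S$ and $\xi(z)\in\operatorname{int}X$, then $(\xi(z),\eta(z))\in S'$.

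By approximation, it suffices to prove $v(g)\le0$ for a polynomial $g$ that is negative on $S'$. Fix $0<\lambda<1$. Then

$$z\in\hat S\ \text{ and }\ \xi(z)\in\lambda X\quad\Longrightarrow\quad g(\xi(z),\eta(z))<0. \tag{9}$$

By compactness, Equation 9 survives small uniform changes in $\xi$ and $\eta$. After mollifying, both maps are smooth, $\eta$ takes values in $Y'$, $\xi$ maps $2X\times Y$ into $2X$, and $\xi(x,y)=x$ for $x\notin2X$. Let $W=4X$.

Choose a semialgebraic $C^1$ function $p\ge0$ with zero set $\hat S$. Such a function exists because a closed semialgebraic set can be written as $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with polynomials $p_{ij}$, so one can take $p=\prod_i\sum_j\min(p_{ij},0)^2$.

*Step 1: enlarge the friends' domain.* On $X\times Y$, $v(p)=0$ because $S$ is winning. Consider $p$ on $\rho X\times Y$ for $1\le\rho\le4$. Its value is continuous in $\rho$, by E1 and E3. Any stationary point with positive value has $x\in\operatorname{int}X$, and so is already stationary on $X\times Y$. By rigidity, $p$ has value zero on $W\times Y$.

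*Step 2: add variables for the foes.* Give the foes new variables $d\in W$ and $y'\in Y'$, and consider

$$p(x,y)+\theta\bigl(|d-x|^2+|y'-\eta(x,y)|^2\bigr),\qquad 0\le\theta\le1.$$

At a stationary point, the added term and its gradient vanish. By rigidity the value is still zero at $\theta=1$, so the zero set of that landscape is winning.

Now put $\xi_\theta(d,y)=(1-\theta)d+\theta\,\xi(d,y)$ and

$$h_\theta(x;y,d,y')=|x-\xi_\theta(d,y)|^2+|y'-\eta(d,y)|^2+p(d,y).$$

The winning set just found is the zero set of $h_0$. Hence $v(h_0)=0$.

*Step 3: move the zero set.* At a stationary point of $h_\theta$, the condition on $y'$ makes the second term and its gradient vanish. There are three cases.

- If $x\in\operatorname{int}W$, the first term and its gradient also vanish. Then $(d,y)$ is critical for $p$ on an open face of $W\times Y$. The value lies in a finite set independent of $\theta$.
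- If $d\notin2X$, then locally $p=0$ and $\xi_\theta(d,y)=d$. Stationarity in $d$ gives $d=x$, so the value is zero.
- Otherwise $x\in\partial W$ and $\xi_\theta(d,y)\in2X$. The value is at least $\operatorname{dist}(\partial W,2X)^2$.

Some interval $(0,\delta)$ therefore contains no stationary value of any $h_\theta$. Since $v(h_\theta)$ is continuous and nonnegative, $v(h_1)=0$.

*Step 4: shrink the friends' domain.* By Lemma 1(c) and polynomial approximation, restricting $x$ from $W$ to $\lambda X$ cannot raise the value. So the restriction of $h_1$ has value zero, and its zero set is winning. On that set, $g(x,y')<0$ by Equation 9. Removing the unused variables $y$ and $d$ shows that $g$ has value at most zero on $\lambda X\times Y'$. Letting $\lambda\to1$ gives $v(g)\le0$. ■

**Proof of Theorem 4:** By Proposition 5, it is enough to classify extended rules. Proposition 6 shows that each ideal gives one.

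Given an extended rule $v$, let $\mathcal I$ consist of all images of the maps $\iota_S$ with $S$ winning and semialgebraic. By Proposition 7, a closed semialgebraic set $S$ is winning exactly when $\iota_S\in\mathcal I$. The whole domain is winning and the empty set is not, so $\mathcal I$ is an ideal. Equation 8 gives $v=v_{\mathcal I}$.

It remains to recover an arbitrary ideal $\mathcal I$ from $v_{\mathcal I}$. Up to homotopy, any sphere map is a simplicial map $b:\partial X\to C$, where $X$ is a simplex with subdivided boundary and $C$ is a subcomplex of a simplex $Y$. Its mapping cylinder sits inside $X\times Y$ as

$$S_b=\{(\lambda x,b(x)):x\in\partial X,\ 0\le\lambda\le1\}\ \cup\ (\{0\}\times C).$$

The set $S_b^+$ deformation retracts onto $\{0\}\times C$: first move $y$ linearly to $b(x)$ on $\partial X\times Y$, and then shrink $x$ to zero. This takes $\iota_{S_b}$ to $b$, so the two maps are equivalent.

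Let $f$ be the distance to $S_b$. The compact polyhedron $S_b^+$ is a retract of a neighborhood of itself. Hence $\iota_{\{f\le t\}}$ is equivalent to $b$ for all small $t\ge0$. It follows that $v_{\mathcal I}(f)=0$ if and only if $b\in\mathcal I$. ■

**Corollary 8** *Let $k,l\ge2$.*

*(a) There is a greatest rule and a least rule.*

*(b) The set of rules has the cardinality of the continuum.*

*(c) Some rule assigns the payoff $c$ to a game $Q$ if and only if there is no $t<c$ for which $\iota_{\{Q\le t\}}$ is an image of $\iota_{\{Q\le c\}}$.*

**Proof:** (a) Larger ideals give smaller rules. The smallest ideal consists of the maps that become homotopic to a constant after enough suspensions. The largest consists of the maps that do not have an identity map as an image.

(b) For a nonempty set $P$ of primes, take the sphere maps that induce zero on reduced homology modulo $p$ for at least one $p\in P$. They form an ideal. It contains the circle map of prime degree $q$ exactly when $q\in P$, so these ideals are distinct. For the upper bound, simplicial approximation shows that there are only countably many equivalence classes of sphere maps.

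(c) Necessity follows from Equation 8 and Proposition 7. For sufficiency, use the ideal of all images of $\iota_{\{Q\le c\}}$. ■

## 5. Examples

In the first example, two friends win if they meet at the one of two sites that a foe leaves unguarded. With $x_1,x_2,y\in[0,1]$,

$$Q=y\,x_1x_2+(1-y)(1-x_1)(1-x_2).$$

The profile $x_1=x_2=0$, $y=1$ is an equilibrium with payoff $0$. In an equilibrium with positive payoff, both friends must mix. Their indifference gives $x_1=x_2=1-y$, and the foe's indifference then gives $y=1/2$. The equilibrium payoffs are thus $0$ and $1/4$, and the maxmin value is $1/4$. By Theorems 2 and 3, any Nash function that returns $0$ on this one table makes Equation 2 unsolvable or ambiguous in some Markov game.

Now add a second foe whose action has no effect. Equation 3 still forces the value $1/4$, so choosing the friends' worst equilibrium is not a rule. The minmax value, $1/2$, is not an equilibrium payoff at all. Exchanging the teams shows that choosing the friends' best equilibrium is not a rule either, and that FFQ's backup need not be an equilibrium payoff. These four natural candidates all fail with two players per team and two actions each.

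The second example shows how rules disagree. The friends choose a point $x$ in a polygon around the origin. The foes choose a point $y$ in another polygon, whose boundary represents the circle of lines through the origin. Let $S$ consist of the pairs in which $y$ represents a line containing $x$, and let the foes pay the distance from $(x,y)$ to $S$.

The set $S$ is a Möbius band, and $\iota_S$ is equivalent to the circle map of degree two. The rule defined by homology modulo 2 gives this landscape value zero. The rule defined by homology modulo 3 gives it a positive value. Polynomial approximation and Equation 6 turn the landscape into a finite four-player game on which the two rules differ.

Homology does not account for all rules. The Hopf map $\mathbb S^3\to\mathbb S^2$ is zero in reduced integral homology, but no suspension of it is homotopic to a constant. The maps that vanish in integral homology therefore form an ideal strictly larger than the smallest one. So there is a four-player game on which the greatest rule exceeds every rule from the proof of Corollary 8(b).

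## 6. Discussion

The scope of these results can be described along four lines.

**other payoff patterns:** The restriction to friends and foes is forced. Suppose payoff vectors may be chosen freely from a linear space $L\subseteq\mathbb R^n$ on which no coordinate vanishes identically. If $\dim L=1$, rescaling gives a two-team game. If $\dim L\ge2$, choose $w,w'\in L$ with $w_1=1$, $w'_1=0$ and $w'\ne0$. Let player 1 choose between the payoff vectors $\varepsilon w$ and $w'$. The equilibrium payoff jumps at $\varepsilon=0$, so no continuous selection exists.

**fixed action sets:** For given action sets there are finitely many non-expansive Nash functions, and each is semialgebraic. Indeed, over each cell of a suitable finite decomposition of the space of tables, the equilibrium payoffs form finitely many disjoint continuous graphs, and a continuous selection follows one of them. For $k,l\ge2$ their number is unbounded as the action sets grow, since games separating finitely many rules can be brought to a common size by duplication. This paper does not decide whether every such function extends to a rule.

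**computation:** No efficient algorithm is claimed. The maxmin value for two friends against one foe is NP-hard to compute (Borgs et al., 2010). Theorem 3 shows that this cost cannot be avoided by choosing a different non-expansive Nash function.

**play:** A rule determines values. As with FFQ, players who want to realize those values must agree on which stage equilibrium with the selected payoff to play.

## 7. Conclusions

Nash-Q has a unique fixed point in all two-team Markov games exactly when its Nash function is a non-expansion. Against at most one foe, this requirement leaves only FFQ. With at least two players on each side, Nash-Q can still be made to converge to equilibrium values, with no assumption on the tables encountered during learning. The rules that achieve this are the same for all such team sizes, and Equation 4 lists each of them once.
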